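# Pseudo-labels Determine the Bayes Risk of Imbalanced Transductive Node Classification with Conditionally Independent Graph and Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-labeling is a common remedy for scarce minority labels on graphs. We determine how much of the information in a graph pseudo-labels can carry. Labels are i.i.d. over finitely many classes, with arbitrary fixed proportions. We assume that the graph is exchangeable, that graph and features are independent given the labels, and that each source separately has an asymptotic equipartition property. No parametric form is assumed for either source.

We prove an exact formula for the limiting conditional entropy of the labels. It involves only the response of each source to independent soft pseudo-labels, and it selects a fixed point of the pseudo-labeling recursion by maximizing an explicit potential. For all but countably many label rates, the graph can then be replaced by one independent pseudo-label per node without changing the limiting Bayes risk for any class-dependent cost. The results are information-theoretic and do not assert that an efficient algorithm attains this risk.

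## 1. Introduction

In transductive node classification, a learner sees a graph, the features of all nodes, and some of the labels. When classes are imbalanced, a minority class may have too few labeled nodes for its feature distribution to be learned from them. The missing supervision must come from the unlabeled nodes.

Teimuri et al. (2025) give a class-wise risk bound dominated by the number of minority labels. This leads them to UPL, an algorithm that enlarges the minority classes with pseudo-labels. Their argument leaves a basic question open. A pseudo-label is computed from the same data as the classifier that consumes it, and its error is correlated with errors at other nodes. In what sense is it a new labeled example, and how much is it worth?

Exact analyses usually begin by fixing a model, such as a block-model graph with Gaussian features. They then use locally tree-like neighborhoods or Gaussian identities. Real graphs have triangles, geometry and hubs, and their features are not Gaussian.

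We show that such structure is unnecessary. Suppose that each source is handed independent soft pseudo-labels and returns its leave-one-out predictions. Call two pseudo-label qualities $\nu_X,\nu_G$ *consistent* if the features turn $\nu_G$ into $\nu_X$ and the graph turns $\nu_X$ into $\nu_G$. Under the assumptions in the abstract, our contributions are as follows.

- We prove that, for $N$ nodes and pseudo-labels $Z_X,Z_G$ of these qualities,
$$H(Y\mid X,G)=\max_{\text{consistent}}\big\{H(Y\mid X,Z_G)+H(Y\mid Z_X,G)-H(Y\mid Z_X,Z_G)\big\}+o(N).$$
Theorem 4.5 gives the formula at every label rate.
- For all but countably many label rates, we show that the posterior of an unlabeled node is asymptotically distributed as the posterior given two conditionally independent pseudo-labels, whose qualities attain the maximum. This yields the limiting Bayes risk, including the optimal balanced error (Theorem 4.6).
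- We verify the required concentration for all latent-variable graphs satisfying a second-moment bound on the degree, and for high-dimensional Gaussian features with unknown class means (Proposition 4.4).

## 2. Related works

**Pseudo-labeling and co-training:** Pseudo-labeling is studied by Lee (2013) and, for imbalanced graphs, by Teimuri et al. (2025). Conditional independence of two sources is the co-training assumption of Blum and Mitchell (1998), who use one source's predictions as noisy labels for the other. Their result concerns learnability. Ours identifies the optimal risk, including the feedback between the sources.

**Exact asymptotics on graphs:** Deshpande et al. (2018) and Lu and Sen (2020) find the detection threshold of the contextual block model. Duranthon and Zdeborová (2023) conjecture an optimal algorithm for its sparse semi-supervised version. Baranwal et al. (2023) find the optimal local classifier for features of fixed dimension.

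For sparse block models, Coja-Oghlan et al. (2018) compute the mutual information under a convexity condition. Dominguez and Mourrat (2022, 2024) derive a Hamilton–Jacobi bound for two communities and show that the limit, if it exists, is a critical value of an explicit functional. They leave the selection of the critical point open. All these works prescribe the law of the graph. We prove a composition rule, including the selection, for unspecified sources.

**Composition of information:** Describing a component by its response to independent noisy inputs is the idea behind EXIT charts (ten Brink, 2001) and the generalized area theorem (Méasson et al., 2009). Reeves (2017) proposes a related rule for multilayer networks on heuristic grounds. A matrix analogue is freeness over the diagonal (Au et al., 2021). We know of no earlier proof for general pairs of sources.

**Techniques:** We use the Hamilton–Jacobi viewpoint of Chen, Mourrat and Xia (2022), decorrelation by revealing labels (Montanari, 2008), and adaptive, order-preserving interpolation (Barbier and Macris, 2019; Reeves, 2020). Monotonicity of a potential along ordered density evolution appears in Kumar et al. (2014). Our proof uses Blackwell's order in place of convexity.

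## 3. Preliminaries

**Notations:** Fix $k$ classes and a prior $\pi$ with positive entries. Let $\Delta$ be the probability simplex in $\mathbb R^k$, with vertices $e_c$. Write $[x,y]=\sum_c x_cy_c/\pi_c$ and $\phi(u)=u\log u$. Measures on $\Delta$ carry the weak topology, and $|h|$ denotes total mass.

**Pseudo-labels:** Let $\mathcal P$ be the compact set of probability laws on $\Delta$ with mean $\pi$. A *pseudo-label of quality* $\kappa\in\mathcal P$ is a random $Z\in\Delta$ with law $(z_c/\pi_c)\kappa(dz)$ when the true label is $c$. It is calibrated: the posterior given $Z$ is $Z$.

The quality $\delta_\pi$ is uninformative, and $\tau=\sum_c\pi_c\delta_{e_c}$ reveals the label. Put $\kappa^r=r\tau+(1-r)\kappa$. Let $\kappa*\lambda$ be the law of the posterior given two conditionally independent pseudo-labels. Explicitly, it is the law of $(x_cy_c/(\pi_c[x,y]))_c$ under $[x,y]\kappa(dx)\lambda(dy)$.

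For probability laws on $\Delta$, write $\kappa\preceq\kappa'$ if $\int g\,d\kappa\le\int g\,d\kappa'$ for every continuous convex $g$. Pairs are ordered coordinatewise.

**Information measures:** Define
$$\mathcal H(\kappa)=\int H(x)\,\kappa(dx),\qquad K(\kappa,\lambda)=\iint\phi([x,y])\,\kappa(dx)\lambda(dy).$$
The form $K$ extends bilinearly to signed measures, and $K(\delta_\pi,\cdot)=0$. On $\mathcal P^2$ it is the mutual information between the two pseudo-labels. Hence $0\le K\le H(\pi)$ there, and
$$\mathcal H(\kappa*\lambda)=H(\pi)-K(\kappa+\lambda,\tau)+K(\kappa,\lambda).\tag{1}$$

**Graph data:** The labels are $Y\sim\pi^{\otimes N}$. The features $D_1=X$ and the graph $D_2=G$ take values in standard Borel spaces. Their laws are known and may depend on $N$. Unknown parameters are included through a prior. Each node independently joins the labeled set $L$ with probability $r$.

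**Bayes risk:** Let $m_{N,r}$ be the law of $P(Y_v=\cdot\mid X,G,Y_{L\setminus v})$ for a uniform node $v$. If predicting $\hat c$ for class $c$ costs $C(\hat c,c)$, the smallest expected cost at an unlabeled node is
$$\mathrm R_N(C)=\int\min_{\hat c}\sum_cC(\hat c,c)x_c\;m_{N,r}(dx).$$

**Response of one source:** Let $Z=(Z_v)$ consist of pseudo-labels of quality $\kappa$, drawn independently given $(Y,D_j)$. Define
$$s_{j,N}(\kappa)=\tfrac1NH(Y\mid D_j,Z),\qquad T_{j,N}(\kappa)=\text{law of }P(Y_v=\cdot\mid D_j,Z_{-v}),$$
again with $v$ uniform. Thus $T_{j,N}$ describes one round of ideal pseudo-labeling. To allow for phase transitions, let $\mathcal T_j(\kappa)$ be the set of subsequential limits of $T_{j,N}(\kappa_N)$ over all sequences $\kappa_N\to\kappa$.

## 4. The Bayes Risk of Imbalanced Transductive Node Classification

The proofs for this section are in Appendix C. We make three assumptions.

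**Assumption 4.1 (Conditional independence).** $X$ and $G$ are independent given $Y$.

**Assumption 4.2 (Exchangeable graph).** The law of $(Y,G)$ is invariant under relabeling the nodes.

**Assumption 4.3 (Equipartition for each source).** For $j=1,2$ and every finitely supported $\kappa\in\mathcal P$, the variable $-\frac1N\log P(Y\mid D_j,Z)$ converges in probability to a constant $s_j(\kappa)$.

By Lemmas A.2 and B.1, this convergence extends to all $\kappa\in\mathcal P$, the function $s_j$ is continuous, and $s_{j,N}\to s_j$ uniformly. Assumption 4.3 concerns one source at a time. The next proposition indicates its scope.

**Proposition 4.4.** *For finitely supported $\kappa$, the variable in Assumption 4.3 has variance $o(1)$ for each of the following sources.*

1. *A graph whose edges are independent given i.i.d. pairs $(Y_v,U_v)$, with arbitrary latent variables $U_v$ and an arbitrary symmetric kernel depending on $N$, provided $\mathbb E\deg(v)^2=o(N/\log^2N)$.*
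2. *Features $X_v=\theta_{Y_v}/\sqrt N+W_v\in\mathbb R^p$, where $p=O(N)$, the noise is standard Gaussian, and the $p$ coordinates of the unknown $(\theta_1,\dots,\theta_k)$ are i.i.d. from a fixed bounded law.*

*For these sources, Assumption 4.3 holds whenever the means $s_{j,N}$ converge, and every subsequence has a further subsequence along which they do.*

Call $\nu=(\nu_1,\nu_2)\in\mathcal P^2$ *consistent at rate $r$* if $\nu_1\in\mathcal T_1(\nu_2^r)$ and $\nu_2\in\mathcal T_2(\nu_1^r)$. Define the potential
$$\Psi_r(\nu)=s_1(\nu_2^r)+s_2(\nu_1^r)-(1-r)\,\mathcal H(\nu_1*\nu_2).$$

**Theorem 4.5.** *Under Assumptions 4.1–4.3, for every $r\in[0,1)$,*
$$\lim_{N\to\infty}\frac1NH(Y\mid X,G,Y_L)=s(r):=\max_{\nu\text{ consistent at rate }r}\Psi_r(\nu).$$
*Moreover, $-\frac1N\log P(Y\mid X,G,Y_L)\to s(r)$ in probability.*

**Theorem 4.6.** *Under Assumptions 4.1–4.3, the function $s$ is convex. Let $r\in(0,1)$ be a point where it is differentiable. There is a maximizer $\nu$ in Theorem 4.5, depending only on $(\pi,r,s_1,s_2)$, with the following properties.*

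1. *We have $m_{N,r}\to\nu_1*\nu_2$. Hence, for every cost matrix,*
$$\mathrm R_N(C)\to\iint\min_{\hat c}\sum_cC(\hat c,c)\frac{x_cy_c}{\pi_c}\;\nu_1(dx)\nu_2(dy).$$
2. *There are qualities $\lambda_N\to\nu_2$ such that these limits are unchanged when $G$ is replaced by independent pseudo-labels of quality $\lambda_N$. The same holds for $X$ and $\nu_1$.*

*Every maximizer satisfies $\mathcal H(\nu_1*\nu_2)=-s'(r)$, which is the limiting optimal log-loss.*

**Imbalance:** Taking $C(\hat c,c)=\mathbf 1\{\hat c\ne c\}/(k\pi_c)$ gives the optimal balanced accuracy
$$\frac1k\iint\max_c\frac{x_cy_c}{\pi_c^2}\;\nu_1(dx)\nu_2(dy).$$
Additional training labels sampled at class-dependent rates can be included in $X$. They form an independent node-wise observation of some quality $\lambda$, so they replace $s_1(\kappa)$ by $s_1(\kappa*\lambda)$ and preserve the assumptions.

**Graph structure:** Degrees, homophily and geometry affect the limiting risk only through $s_2$. Two graph models with the same $s_2$ are interchangeable for every feature model satisfying the assumptions.

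**Why the maximum matters:** Let the two sources be independent random hashes of $Y$, with rates $R_1,R_2<H(\pi)<R_1+R_2$. Random binning gives $s_j=(\mathcal H-R_j)_+$. At $r=0$, both $(\delta_\pi,\delta_\pi)$ and $(\tau,\tau)$ are consistent, with potentials $H(\pi)-R_1-R_2<0$ and $0$. The recursion started without information stays at the first pair, while the theorem selects the second.

**More sources:** The proof does not use that $G$ is a graph. Applying Theorem 4.5 with $(X,Z)$ in place of $X$ shows that the combined source $(X,G)$ again satisfies Assumption 4.3. The rule can therefore be iterated over any fixed number of conditionally independent, exchangeable sources satisfying that assumption.

## 5. Exchanging Shared Nodes for Pseudo-labels

Since the sources are unspecified, we cannot weaken them edge by edge or by adding Gaussian noise. We instead hide which graph node belongs to which feature vector, and reveal this correspondence gradually. The proofs are in Appendix B.

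### 5.1 The split model

A *pair model* is a sequence of random triples $\xi=(Y^1,Y^2,D)$. The vectors $Y^1,Y^2\in[k]^N$ have the same class counts $N_c$, with $|N_c/N-\pi_c|\le N^{-1/3}$, and $D$ is arbitrary. Given $\xi$, let $\sigma$ be a uniform label-preserving bijection from the sites of side 1 to those of side 2. Put $\pi_{N,c}=\mathbb EN_c/N$ and $\tau_N=\sum_c\pi_{N,c}\delta_{e_c}$.

Let $\Lambda$ be the compact set of $a=(t,h_1,h_2)$ with $t\in[0,1]$ and $h_j\in[0,1-t]\cdot\mathcal P$. Write $\bar h=h+(1-|h|)\delta_\pi$. The observation $O$ at $a$ consists of:

- the data $D$;
- the pair $(u,\sigma(u))$, independently with probability $t$ for each $u$, in which case both sites are called *tied*;
- an independent pseudo-label of quality $\kappa_j=\overline{h_j/(1-t)}$ at every untied site of side $j$.

With $\mathbf Y=(Y^1,Y^2)$, define
$$\imath_N(a)=-\tfrac1N\log P(\mathbf Y\mid O),\qquad S_N=\mathbb E\imath_N,\qquad F_N(a)=S_N(a)+tH(\pi)+K(h_1+h_2,\tau_N).$$
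A pair model is *stable* if $\sup_a\mathbb E|\imath_N(a)-S(a)|\to0$ for a continuous deterministic $S$ with $S(0,h)=s_1(\bar h_1)+s_2(\bar h_2)$. Then $F_N$ converges uniformly to a continuous function $F$. We allow $N$ to run through a subsequence.

The *data pair model* is obtained by drawing a uniform permutation $\sigma$, setting
$$Y^1=Y,\qquad Y^2=\sigma Y,\qquad D=(X,\sigma G),$$
and conditioning on the bound for the counts. Assumptions 4.1 and 4.2 imply that, given $\xi$, the permutation $\sigma$ is uniform among label-preserving bijections.

### 5.2 Identifying the limit

Put $\psi_j(h)=s_j(\bar h)+K(h,\tau)$ and
$$B_a(\nu)=\psi_1(h_1+t\nu_2)+\psi_2(h_2+t\nu_1)-tK(\nu_1,\nu_2).$$
The *inputs* of $\nu$ at $a$ are $(\overline{h_1+t\nu_2},\overline{h_2+t\nu_1})$. Call $\nu$ consistent at $a$ if each $\nu_j$ belongs to $\mathcal T_j$ of the $j$-th input. Let $f(a)$ be the supremum of $B_a$ over consistent pairs.

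Let $e=(0,\tau,\tau)$ and
$$\Lambda_\epsilon=\{a\in\Lambda:\ h_j\ge\epsilon\tau,\ \ t+|h_j|\le1-\epsilon\ \text{ for }j=1,2\}.$$
A point $a$ is *regular* if it lies in some $\Lambda_\epsilon$ with $\epsilon>0$ and $\rho\mapsto F(a+\rho e)$ is differentiable at $0$.

**Proposition 5.1.** *In a stable pair model, every regular $a$ has a pair $\mu=\mu(a)\in\mathcal P^2$ such that*
$$T_{1,N}(\overline{h_1+t\mu_2})\to\mu_1,\qquad T_{2,N}(\overline{h_2+t\mu_1})\to\mu_2,\qquad F(a)=B_a(\mu).$$
*Moreover, the supremum defining $f$ is attained, $f$ is upper semicontinuous, and $F\le f$ on $\Lambda$.*

**Proposition 5.2.** *In a stable pair model, $F\ge f$ on $\Lambda$.*

Stability asks for concentration of the coupled system. Because the two propositions hold for every stable pair model, they also allow us to derive this concentration from Assumption 4.3.

**Proposition 5.3.** *Under Assumptions 4.1–4.3, the data pair model is stable.*

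## 6. Conclusion and Future Works

Under conditional independence, exchangeability and equipartition, a graph contributes to the limiting Bayes risk exactly as one independent soft pseudo-label per node does, outside a countable set of label rates. The quality of that pseudo-label is a fixed point of ideal pseudo-labeling that maximizes $\Psi_r$.

The theorems reduce the joint problem to two single-source problems, which must still be solved for any particular model. They give no convergence rate and no efficient algorithm. It remains open to treat class proportions that vanish with $N$, and features that influence edges other than through the labels.

# Appendix

## A. Auxiliary Results

We use two classical facts (Blackwell, 1953; Torgersen, 1991).

**(F1)** For probability laws on $\Delta$, $\kappa\preceq\kappa'$ holds exactly when there is a coupling with $\mathbb E[x'\mid x]=x$. On $\mathcal P$, this is equivalent to a $\kappa$-pseudo-label being a garbling of a $\kappa'$-pseudo-label, meaning its image under a label-independent Markov kernel.

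**(F2)** On $\mathcal P$, weak convergence is convergence in Le Cam distance. That is, $\kappa_n\to\kappa$ exactly when each of the two pseudo-labels can be garbled into the other with total variation error $o(1)$ under every label.

The order is closed and is preserved by mixtures. Monotone sequences converge, by compactness.

**Lemma A.1.**

(a) *For probability laws $\kappa\preceq\kappa'$ and $\mu\preceq\mu'$ on $\Delta$, we have $K(\kappa'-\kappa,\mu'-\mu)\ge0$.*

(b) *If $\mu\preceq\mu'$, their $\ell_1$-Wasserstein distance is at most $\sqrt{2K(\tau,\mu'-\mu)}$.*

(c) *The values $K(\lambda,\mu)$, $\lambda\in\mathcal P$, determine $\mu\in\mathcal P$.*

(d) *In $\mathcal P$, if $\kappa_n\to\kappa\preceq\kappa'$, there are $\kappa_n'\to\kappa'$ with $\kappa_n\preceq\kappa_n'$. The same holds with both inequalities reversed.*

*Proof.* (a) At an interior point, the second derivative of $x\mapsto K(\delta_x,\mu'-\mu)$ in direction $u$ is
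$$\int\frac{[u,y]^2}{[x,y]}\,(\mu'-\mu)(dy).$$
This is nonnegative, since the integrand is convex in $y$. The function is therefore convex, and we integrate it against $\kappa'-\kappa$.

(b) Under a martingale coupling, $K(\tau,\mu'-\mu)=\mathbb E\,\mathrm{KL}(x'\|x)$. Apply Pinsker's inequality.

(c) Suppose $\mu$ and $\mu'$ give the same values. Testing with $\tau$ and with $\epsilon\delta_x+\sum_c(\pi_c-\epsilon x_c)\delta_{e_c}$ shows that $x\mapsto K(\delta_x,\mu'-\mu)$ is affine. Its derivatives at $\pi$ give $\int[u,y]^n\,d(\mu'-\mu)=0$ for all $n\ge2$ and all $u$ with $\sum_cu_c=0$. First moments also agree. Since $[\pi,y]=1$, every linear form has the same law under $\mu$ and $\mu'$.

(d) By (F1) and (F2), a $\kappa_n$-pseudo-label can be coupled to agree with a garbling of a $\kappa'$-pseudo-label with probability $1-o(1)$. Let $\kappa_n'$ be the posterior law given both pseudo-labels. If instead $\kappa'\preceq\kappa$, garble the $\kappa_n$-pseudo-label to within $o(1)$ of a $\kappa'$-pseudo-label and take its posterior law. ∎

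**Lemma A.2.** *Let $W$ be a discrete random variable.*

(a) $\mathbb E|\log P(W\mid O,O')-\log P(W\mid O)|\le I(W;O'\mid O)+2$.

(b) *For any mass function $p$, $P\{-\log P(W\mid O)>-\log p(W)+x\}\le e^{-x}$. In particular, $\mathbb E\log^2P(W\mid O)=O(\log^2M)$ if $W$ takes $M\ge2$ values.*

(c) *If an event $E$ is determined by $(W,O)$, then*
$$\mathbb E\big[\,|\log P(W\mid O,E)-\log P(W\mid O)|\ \big|\ E\big]\le-\log P(E).$$

*Proof.* A ratio of another mass function to the true one has expectation at most 1. Markov's inequality gives (b). It also bounds the expected negative part of the difference in (a) by 1, and that difference has mean $I(W;O'\mid O)$. In (c), the difference is $-\log P(E\mid O)$, and $\mathbb E[1/P(E\mid O)\mid E]\le1/P(E)$. Apply Jensen's inequality. ∎

By (b), the normalized information densities used below are uniformly integrable.

## B. Proofs and Details of Section 5

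### B.1 Continuity and derivatives

**Lemma B.1.** *There is a function $\omega$, independent of $N$ and of the pair model, with $\omega(a,a')\to0$ as $a'\to a$, such that a suitable coupling satisfies*
$$\mathbb E|\imath_N(a)-\imath_N(a')|\le\omega(a,a')+O(1/N).$$
*The same holds for a single source as $\kappa$ varies.*

*Proof.* First vary the $\kappa_j$ at fixed $t$. By (F2), the new pseudo-labels can be coupled to equal garblings of the old ones, except at a small expected fraction of sites. Given the labels there, the exceptional pseudo-labels can be generated without further information about $\mathbf Y$. The list of exceptional sites and their labels has entropy at most $N\omega$. Hence $I(\mathbf Y;O'\mid O)\le N\omega$.

Next vary $t$ at fixed $\kappa_j$, using nested tie sets. List the affected sites on both sides, with their labels. This list again has entropy at most $N\omega$. Given the list and either observation, the pairing and pseudo-labels of these sites carry no further information about $\mathbf Y$. So the same bound holds.

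In both cases, exchanging roles gives $|S_N(a)-S_N(a')|\le\omega$, and therefore $I(\mathbf Y;O\mid O')\le2N\omega$. Apply Lemma A.2(a) twice and enlarge $\omega$. At $t=1$ the $\kappa_j$ play no role, so the change in $t$ suffices there. ∎

For $t<1$, let $x_v$ be the posterior of the label at $v$ given $O$ without the pseudo-label at $v$. Define the probability laws
$$\mu_{N,j}(a)=\frac1{N(1-t)}\,\mathbb E\sum_{v\text{ untied on side }j}\delta_{x_v}.$$
They have mean $\pi_N$, and for fixed $N$ they are continuous in $a$.

Write $a\preceq a'$ if $t=t'$ and $\bar h_j\preceq\bar h_j'$ for both $j$. This relation depends only on $a'-a$ and is equivalent to $\kappa_j\preceq\kappa_j'$. By (F1),
$$a\preceq a'\quad\Longrightarrow\quad\mu_N(a)\preceq\mu_N(a').\tag{2}$$

Conditional entropy is affine in the quality at each site. A pseudo-label of quality $\lambda$ at a site with posterior $x$ reduces it by $K(\lambda,\sum_cx_c\delta_{e_c}-\delta_x)$. Summing over sites gives, for a direction $b=(0,b_1,b_2)$,
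$$\partial_bF_N=b\cdot\mu_N:=K(b_1,\mu_{N,1})+K(b_2,\mu_{N,2}).\tag{3}$$
By (2) and Lemma A.1(a), $F_N$ is convex along ordered segments. In particular,
$$F_N(a+b)-F_N(a)\ge b\cdot\mu_N(a)\qquad\text{if }a+b\text{ is comparable with }a.\tag{4}$$
It follows that all but countably many interior points of each segment in direction $e$ are regular, so regular points are dense in $\Lambda$.

Statements (2)–(4) also hold for the single-source functions $\psi_{j,N}(h)=s_{j,N}(\bar h)+K(h,\tau)$, with $T_{j,N}(\bar h)$ in place of $\mu_{N,j}$.

From here through Section B.4, the pair model is stable. Set
$$\Gamma_N(a,\rho)=e\cdot\big(\mu_N(a+\rho e)-\mu_N(a)\big).$$

**Lemma B.2.** *If $a$ is regular and $a_N\to a$ within some $\Lambda_\epsilon$, then*
$$\lim_{\rho\downarrow0}\limsup_N\Gamma_N(a_N,\rho)=0.$$
*Moreover, $\mu_N(a_N)$ converges to a pair $\mu(a)\in\mathcal P^2$ determined by $F(t,\cdot)$.*

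*Proof.* By convexity,
$$\rho\,\Gamma_N(a_N,\rho)\le F_N(a_N+2\rho e)-F_N(a_N+\rho e)-F_N(a_N)+F_N(a_N-\rho e).$$
Uniform convergence and regularity give the first claim.

Let $b=(0,\lambda_1,\lambda_2)$ with $\lambda_j\in\mathcal P$. For $0\le s\le\rho$ we have $a_N\preceq a_N+sb\preceq a_N+\rho e$. By Lemma A.1(b), each coordinate of $\mu_N(a_N+sb)$ is within $\sqrt{2\Gamma_N(a_N,\rho)}$ of that of $\mu_N(a_N)$. Integrating (3) shows that every limit point $\mu$ of $\mu_N(a_N)$ satisfies
$$b\cdot\mu=\lim_{\rho\downarrow0}\frac{F(a+\rho b)-F(a)}{\rho}.$$
Lemma A.1(c) identifies $\mu$. ∎

### B.2 The value of a tie

Define the residual $R_N=\partial_tF_N-K(\mu_{N,1},\mu_{N,2})$, where the derivative is taken at fixed $h$. Let
$$v_N=\sup_a\mathbb E|\imath_N(a)-S(a)|,\qquad\rho_N=\sqrt{v_N}+N^{-1/4}.$$

**Lemma B.3.** *The functions $R_N$ are uniformly bounded on $\Lambda_\epsilon$. Suppose $a_N\in\Lambda_\epsilon$, $\Gamma_N(a_N,\rho_N)\to0$ and $\mu_N(a_N)\to\mu$. Then $R_N(a_N)\to0$. If also $\liminf t_N>0$, the posterior at a random tied site converges in law to $\mu_1*\mu_2$.*

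*Proof.* We may assume that $a_N$ converges. Declare each untied site of side $j$ *blank* with probability $1-|h_j|/(1-t)\ge\epsilon$, and give the others quality $h_j/|h_j|$. Showing these coin flips to the observer changes no posterior. Because they are independent, leave-out posteriors at one or two random untied sites have the same limiting laws as ordinary posteriors at random blank sites.

We pass from $a_N$ to $a_N+\rho_Ne$ by revealing the labels of randomly selected blank sites. Their number on each side is $\mathrm{Bin}(N,\rho_N)$. Let $x_v^+$ be the resulting posterior at a random unselected blank site. Then
$$\mathbb E\,\mathrm{KL}(x_v^+\|x_v)\le\Gamma_N(a_N,\rho_N)+o(1)\to0.\tag{5}$$
The same bound holds if the revealed labels are replaced by any garbling of them.

*Step 1: decorrelation.* With probability tending to one, some site of side 1 is selected. A uniformly chosen selected site $u$ is a uniform blank site. Thus (5) gives $I(Y_u^1;Y_v^2\mid O)\to0$ on average over blank $u,v$. By Pinsker's inequality, their joint posterior is within $o(1)$ of $x_u\otimes x_v$ in mean.

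*Step 2: concentration.* Let $\hat\mu_j$ be the empirical law of the $x_v$ over blank sites of side $j$, and fix $\lambda\in\mathcal P$. Give the selected sites $u_1,\dots,u_m$ of that side, in random order, pseudo-labels $Z_i$ of quality $\lambda$. Let $x^{(i)}$ denote posteriors after the first $i$ of them. By Bayes' rule, $N\imath_N$ decreases by
$$\sum_{i\le m}\log[Z_i,e_{Y^j_{u_i}}]-\sum_{i\le m}\log[Z_i,x_{u_i}^{(i-1)}].$$

The first sum is $N\rho_N(K(\lambda,\tau)+o_P(1))$ by the law of large numbers. Given $m$ and the observer's past, the $i$-th term of the second sum has bounded second moment. Its conditional mean is the average of $K(\lambda,\delta_{x_v^{(i-1)}})$ over the remaining blank sites. By (5) and orthogonality of martingale differences, the second sum is $N\rho_N(K(\lambda,\hat\mu_j)+o_P(1))$.

Stability puts the total decrease within $2Nv_N=o(N\rho_N)$ of a constant in mean. Hence $K(\lambda,\hat\mu_j)$ concentrates. Also, $\mathbb E\hat\mu_j\to\mu_j$, and the mean of $\hat\mu_j$ tends to $\pi$ in probability. Lemma A.1(c), applied to a countable dense set of $\lambda$, gives $\hat\mu_j\to\mu_j$ in probability.

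Steps 1 and 2 show that the leave-two-out posterior of $(Y_u^1,Y_v^2)$ converges in law to $x\otimes x'$, where $x\sim\mu_1$ and $x'\sim\mu_2$ are independent.

*Step 3: differentiation.* Let $n$ be the number of untied sites per side. For a labeling $\mathbf y$, let $n_c(\mathbf y)$ count those of class $c$ on side 1. For untied $u,v$ and pseudo-label values $z,z'$, set
$$q(\mathbf y)=\mathbf 1\{y_u^1=y_v^2\}\frac{n}{n_{y_u^1}(\mathbf y)},\qquad w(\mathbf y)=\frac{z_{y_u^1}}{\pi_{y_u^1}}\frac{z'_{y_v^2}}{\pi_{y_v^2}}.$$
Then $P(\sigma(u)=v\mid\mathbf Y,O)=q(\mathbf Y)/n$.

Let $\langle\cdot\rangle$ denote the posterior without the pseudo-labels at $u,v$. Restoring them multiplies it by $w/\langle w\rangle$, and tying the sites instead multiplies it by $q/\langle q\rangle$. The tie indicators are independent and observed, so differentiating in their common probability gives
$$\partial_tS_N\big|_\kappa=\frac1{N(1-t)}\,\mathbb E\,\frac1n\sum_{u,v\text{ untied}}q(\mathbf Y)\log\frac{w(\mathbf Y)\langle q\rangle}{\langle w\rangle q(\mathbf Y)}.$$
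Given the leave-two-out observation, the summand has mean
$$\phi(\langle q\rangle)-\langle\phi(q)\rangle+\iint\big(\langle q\phi(w)\rangle-\langle qw\rangle\log\langle w\rangle\big)\,\kappa_1(dz)\kappa_2(dz').\tag{6}$$

Let $\bar q=\mathbf 1\{y_u^1=y_v^2\}/\pi_{y_u^1}$. Hoeffding's inequality and $q\le N$ give $\mathbb E\langle(q-\bar q)^2\rangle\to0$, uniformly on $\Lambda_\epsilon$. We may therefore replace $q$ by $\bar q$ in (6). For the last term, this uses Cauchy–Schwarz and the boundedness of $\langle w^2\rangle^{1/2}|\log\langle w\rangle|$.

After the replacement, every term is a bounded continuous function of the two-site posterior and of $z,z'$. This proves the bound on $R_N$. Now substitute $x\otimes x'$, and use that $x,x',z,z'$ are independent with mean $\pi$. We obtain
$$\partial_tS_N\big|_\kappa=K(\mu_1,\mu_2)-H(\pi)+\sum_jK(\kappa_j,\tau-\mu_j)+o(1).$$
At fixed $h$ we have $\partial_t\kappa_j=(\kappa_j-\delta_\pi)/(1-t)$, which contributes $\sum_jK(\kappa_j,\mu_{N,j}-\tau_N)$. Hence $\partial_tF_N\to K(\mu_1,\mu_2)$.

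Finally, the posterior at a tied site has the law of $(\langle q\mathbf 1\{y_u^1=c\}\rangle/\langle q\rangle)_c$ under the weight $\langle q\rangle$. The same substitution gives the limit $\mu_1*\mu_2$. ∎

Call a curve $a(\theta)\in\Lambda_\epsilon$, $0\le\theta\le\delta\le1$, *steep* if $a(\theta)-\theta e$ is nondecreasing for $\preceq$.

**Lemma B.4.** *For each $\epsilon>0$ there are $\varepsilon_N\to0$ such that $\int_0^\delta|R_N(a(\theta))|\,d\theta\le\varepsilon_N$ for every steep curve in $\Lambda_\epsilon$.*

*Proof.* The function $J(\theta)=e\cdot\mu_N(a(\theta))$ is bounded and nondecreasing. For $\theta\le\delta-\rho_N$, (2) gives $\Gamma_N(a(\theta),\rho_N)\le J(\theta+\rho_N)-J(\theta)$. Thus the integral of $\Gamma_N$ along the curve is $O(\rho_N)$.

By Lemma B.3 and compactness, for each $\eta>0$ there is $\gamma>0$ such that, for large $N$, $\Gamma_N(a,\rho_N)\le\gamma$ implies $|R_N(a)|\le\eta$. Markov's inequality finishes the proof. ∎

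To use $\mu_{N,j}$ as a quality, we must correct its mean. For a law $\mu$ of mean $\pi_N$, let $\tilde\mu$ be its image under $x\mapsto\pi+(1-N^{-1/4})(x-\pi_N)$. For large $N$ we have $\tilde\mu\in\mathcal P$, and the correction preserves $\preceq$. Enlarge $\varepsilon_N>0$ so that $|K(\tilde\mu-\mu,\lambda)|\le\varepsilon_N$ for all such $\mu$ and all probability laws $\lambda$. Put $\delta_N=\varepsilon_N^{1/3}$.

### B.3 Proof of Proposition 5.1

Let $a\in\Lambda_{3\epsilon}$ be regular, and let $\mu=\mu(a)$. We replace ties by pseudo-labels and show that the leave-out laws do not change.

*The path.* Choose a dense sequence $(\lambda_1^i,\lambda_2^i)_{i\ge1}$ in $\mathcal P^2$, and set $b^i=2^{-i}(0,\lambda_1^i,\lambda_2^i)$. For $\theta\in[0,\delta_N]$, start at
$$A_N(0,\theta)=a+\delta_N\sum_ib^i+\theta e.$$
For $0\le s\le t$, follow the Euler polygon with velocity $(-1,\tilde\mu_{N,2},\tilde\mu_{N,1})$, evaluated at the start of each step. By uniform continuity at fixed $N$, the steps can be made so short that the velocity differs from the current $(-1,\mu_{N,2},\mu_{N,1})$ by $O(\varepsilon_N)$ when tested through $K$.

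Both quantities $t+|h_j|$ are conserved along the path. By (2) and induction over steps, $\theta\mapsto A_N(s,\theta)$ is steep for every $s$.

Consider the shifts $b\in\{0,\pm\delta_Nb^i,\pm2^{-i}\epsilon e\}$. For large $N$, each shifted curve is steep and lies in $\Lambda_\epsilon$. Sum the bounds of Lemma B.4 with weights $2^{-i}$, integrate over $s$, and average over $\theta$. This gives one $\theta_N$ such that $A_N(s):=A_N(s,\theta_N)$ satisfies
$$\int_0^t|R_N(A_N(s)+b)|\,ds=O(2^i\delta_N^2)\tag{7}$$
for every $i$ and every shift of index $i$.

*Increments decrease along the path.* Write $p=\mu_N(A_N(s))$ and $p'=\mu_N(A_N(s)+b)$. By (3) and the definition of $R_N$,
$$\frac d{ds}F_N(A_N(s)+b)=K(p_1,p_2)-K(p_1'-p_1,p_2'-p_2)-R_N(A_N(s)+b)+O(\varepsilon_N).\tag{8}$$
The pairs $p$ and $p'$ are comparable, so $K(p_1'-p_1,p_2'-p_2)\ge0$. Let $Q_b(s)=F_N(A_N(s)+b)-F_N(A_N(s))$. Subtracting the case $b=0$ of (8), and using (4) and (7), gives
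$$b\cdot\mu_N(A_N(s))\le Q_b(s)\le Q_b(0)+O(2^i\delta_N^2).\tag{9}$$

Take $b=\pm\delta_Nb^i$. By (3) and Lemma B.2, $Q_b(0)/\delta_N\to\pm b^i\cdot\mu$. The two signs in (9) force $b^i\cdot\mu_N(A_N(s))\to b^i\cdot\mu$, uniformly in $s$. By Lemma A.1(c) and compactness, $\mu_N(A_N(s))\to\mu$ uniformly in $s$. Consequently,
$$A_N(t)\to a^0:=(0,h_1+t\mu_2,h_2+t\mu_1).$$
Integrating (8) with $b=0$ gives $F(a)=F(a^0)-tK(\mu_1,\mu_2)=B_a(\mu)$.

*The endpoint is regular.* With $b=\pm\rho e$ and $\rho=2^{-i}\epsilon$, the limit of (9) gives
$$0\le F(a^0+\rho e)+F(a^0-\rho e)-2F(a^0)\le F(a+\rho e)+F(a-\rho e)-2F(a)=o(\rho).$$
By convexity, $a^0$ is regular, and Lemma B.2 gives $\mu(a^0)=\mu$.

The proof of Lemma B.2 applies equally to $\psi_{1,N}+\psi_{2,N}$, which converges uniformly to $F(0,\cdot)$. This gives the stated limits of $T_{j,N}$. Thus $\mu$ is consistent at $a$, and $F(a)\le f(a)$.

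Each $\mathcal T_j$ has a closed graph by a diagonal argument, and $B$ is continuous. The remaining claims follow from compactness and the density of regular points. ∎

### B.4 Proof of Proposition 5.2

**Lemma B.5.** *Let $\nu$ be consistent at $a$. If its inputs at $a'$ are comparable with its inputs at $a$, then*
$$f(a')\ge B_a(\nu)+\sum_jK(h_j'-h_j,\nu_j)+(t'-t)K(\nu_1,\nu_2).\tag{10}$$

*Proof.* Let $\lambda\in\mathcal T_j(\kappa)$, and let $\kappa'$ be comparable with $\kappa$. Use Lemma A.1(d) to pass to the limit in the single-source versions of (2) and (4). This gives
$$\psi_j(\kappa')-\psi_j(\kappa)\ge K(\kappa'-\kappa,\lambda).\tag{11}$$
It also gives some $\lambda'\in\mathcal T_j(\kappa')$ that is ordered relative to $\lambda$ as $\kappa'$ is relative to $\kappa$.

By (11), $B_{a'}(\nu)$ is at least the right side of (10). Now iterate pseudo-labeling at $a'$. Starting from $\nu^{(0)}=\nu$, choose $\nu_j^{(n+1)}$ in $\mathcal T_j$ of the $j$-th input of $\nu^{(n)}$ at $a'$. The ordering property lets us make this sequence monotone. By (11) and Lemma A.1(a),
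$$B_{a'}(\nu^{(n+1)})-B_{a'}(\nu^{(n)})\ge t'K\big(\nu_1^{(n+1)}-\nu_1^{(n)},\,\nu_2^{(n+1)}-\nu_2^{(n)}\big)\ge0.$$
The sequence converges, and its limit is consistent at $a'$ because the graphs are closed. ∎

Fix $a_*\in\Lambda_{3\epsilon}$ and $\eta\in(0,1)$. Let $F_N^\circ(a)$ and $\mu^\circ(a)$ be the averages of $F_N(a+\theta e)$ and $\mu_N(a+\theta e)$ over $\theta\in[0,\delta_N]$. For any $\theta,\theta'$, Lemma A.1(a) gives
$$K\big(\mu_{N,1}(a+\theta e)-\mu_{N,1}(a+\theta'e),\ \mu_{N,2}(a+\theta e)-\mu_{N,2}(a+\theta'e)\big)\ge0.$$
Average over both variables and apply Lemma B.4. On $\Lambda_{2\epsilon}$ this yields
$$\partial_tF_N^\circ\ge K(\mu_1^\circ,\mu_2^\circ)-\delta_N^2.\tag{12}$$

Maximize over $\Lambda_{2\epsilon}$ the upper semicontinuous function
$$\Phi(a)=f(a)-F_N^\circ(a)-\eta t-M\sum_j(t+|h_j|-1+3\epsilon)_+^2.$$
The functions $f$ and $F_N^\circ$ are uniformly bounded. For a large $M$, independent of $N$, any maximizer $a$ therefore has $t+|h_j|<1-2\epsilon$. Let $\nu$ attain $f(a)$, and let $\beta_j=2M(t+|h_j|-1+3\epsilon)_+$.

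Suppose $t>0$. We may add a small multiple of any $\lambda\in\mathcal P$ to $h_j$, or decrease $t$. Lemma B.5 applies to both moves, so maximality gives
$$K(\lambda,\nu_j)\le K(\lambda,\mu_j^\circ)+\beta_j,\qquad K(\nu_1,\nu_2)\ge\partial_tF_N^\circ+\eta+\beta_1+\beta_2.$$
Use the first inequality with $(j,\lambda)=(1,\nu_2)$, and then with $(2,\tilde\mu_1^\circ)$:
$$K(\nu_1,\nu_2)\le K(\mu_1^\circ,\mu_2^\circ)+\beta_1+\beta_2+2\varepsilon_N.$$
Together with (12), this implies $\eta\le\delta_N^2+2\varepsilon_N$, which fails for large $N$.

The maximum is therefore attained at $t=0$, where $f=F$. Thus $\Phi(a_*)\le o(1)$. Letting $N\to\infty$ and then $\eta\to0$ gives $f(a_*)\le F(a_*)$.

Finally, take any $a\in\Lambda$ with $t>0$. For small $s$, decrease $t$ by $2s$ and then add $se$. The resulting point $a'$ lies in $\Lambda_s$. Two applications of (10) give $f(a)\le F(a')+2sH(\pi)$. Let $s\to0$. ∎

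### B.5 Proof of Proposition 5.3

*The value at $t=0$.* By Lemma A.2, conditioning on the count bound and revealing the counts each change normalized information densities by $o(1)$ in mean. Given the counts, the two sides are independent copies of the single-source models. Assumption 4.3 therefore gives
$$\imath_N(0,h)\to s_1(\bar h_1)+s_2(\bar h_2)\quad\text{in }L^1.\tag{13}$$

*Concentration given $\xi$.* Let $\ell_N(a)=\mathbb E[\imath_N(a)\mid\xi]$. We claim that
$$\mathbb E(\imath_N(a)-\ell_N(a))^2=O(N^{-1}\log^2N).\tag{14}$$

Given $\xi$, the observation is generated by one uniform bijection per class and one independent triple per site $u$ of side 1. The triple consists of the tie indicator and potential pseudo-labels for $u$ and $\sigma(u)$.

For fixed $u,u'$, let $W$ list their labels and their partners. The posterior given $(O,W)$ does not depend on their two triples. If their labels agree, it is also unchanged by swapping their partners. Moreover,
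$$\log\frac{P(\mathbf Y\mid O,W)}{P(\mathbf Y\mid O)}=\log\frac{P(W\mid\mathbf Y,O)}{P(W\mid O)},$$
and $W$ takes at most $k^2N^2$ values. By Lemma A.2(b), resampling a triple or making such a swap changes $N\imath_N$ by $O(\log N)$ in $L^2$.

For a uniform permutation of $n$ elements, the spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
$$\operatorname{Var}g\le\frac1{2n}\sum_{u<u'}\mathbb E\big(g(\sigma\circ(u\,u'))-g(\sigma)\big)^2.$$
Each class has $\Theta(N)$ sites. Tensorization of variance (Boucheron et al., 2013) now proves (14).

*Independence of the limit from $\xi$.* Take a countable dense set $\mathcal A=\{a^1,a^2,\dots\}\subset\Lambda$ that is also dense in the face $t=0$. Every subsequence has a further subsequence along which $(\ell_N(a))_{a\in\mathcal A}$ converges in law. Let $\ell^*$ be any point in the support of the limit, and put
$$E_N=\{|\ell_N(a^i)-\ell^*(a^i)|<1/M_N\text{ for all }i\le M_N\}.$$
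If $M_N\to\infty$ slowly enough, then $P(E_N)\ge N^{-1/4}$ for large $N$.

The event $E_N$ depends only on $\xi$, so conditioning on it produces another pair model. By (14) and Lemma A.2(c), its information density converges in $L^1$ to $\ell^*(a)$ for each $a\in\mathcal A$. By Lemma B.1 and (13), this model is stable. Propositions 5.1 and 5.2 give
$$\ell^*(a)=f(a)-tH(\pi)-K(h_1+h_2,\tau).$$

The right side depends on neither the subsequence nor the support point. Hence $\ell_N(a)$ converges in probability to this constant. Equation (14), uniform integrability and Lemma B.1 show that the original pair model is stable. ∎

## C. Proofs and Details of Section 4

### C.1 Proof of Proposition 4.4

For a graph, generate the edges using independent uniform variables. Group $(Y_v,U_v,Z_v)$ with the variables of the pairs $\{u,v\}$, $u<v$. These groups are independent, and the data with node $v$ deleted do not depend on group $v$.

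Deleting $v$ changes each of $\log P(G,Z)$ and $\log P(G,Y,Z)$ by a conditional log-probability of the data at $v$. Apply Lemma A.2(b), assigning a neighbor set $A$ the mass $1/(N\binom{N-1}{|A|})$ and using uniform masses for the label and pseudo-label. The change has second moment $O(\mathbb E(1+\deg v)^2\log^2N)$. The Efron–Stein inequality gives variance $o(N^2)$ for both logarithms, and hence for their difference.

For the features, let $V$ be either $Z$ or $(Y,Z)$, and set
$$g_V=\log\sum_yP(y,V)\int\exp\Big(\sum_v\Big(\frac{\theta'_{y_v}\cdot X_v}{\sqrt N}-\frac{\|\theta'_{y_v}\|^2}{2N}\Big)\Big)\,dP(\theta').$$
Then $-\log P(Y\mid X,Z)=g_Z-g_{(Y,Z)}$.

Each $g_V$ is $O(\sqrt N)$-Lipschitz in the Gaussian noise. Changing one coordinate of the true means changes it by $O(1)$. Omitting $V_v$ changes it by $O(1)$ in $L^2$, by Lemma A.2(b), and after this omission a change of $Y_v$ costs $O(1)$. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}g_V=O(N)$.

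The statement about subsequences follows from Lemma B.1 and a diagonal argument. ∎

### C.2 Proof of Theorem 4.5

By Propositions 5.1–5.3, the data pair model is stable and $F=f$. Consider $a_r=(1-r,r\tau,r\tau)$. At this point all untied labels are revealed, so their pairing carries no further information about $Y$. The posterior is therefore that of the original problem, with $L$ the untied set. The conditioning on typical counts is negligible by Lemma A.2(c).

Consistency at $a_r$ is consistency at rate $r$. By (1),
$$B_{a_r}(\nu)=\Psi_r(\nu)+(1+r)H(\pi),\qquad F(a_r)=S(a_r)+(1+r)H(\pi).$$
Hence $S(a_r)=s(r)$, and stability gives both forms of convergence. ∎

### C.3 Proof of Theorem 4.6

The derivative of $\frac1NH(Y\mid X,G,Y_L)$ in $r$ is $-\mathcal H(m_{N,r})$. The laws $m_{N,r}$ increase with $r$ in the order $\preceq$, so these functions and their limit $s$ are convex.

Let $\nu$ be any maximizer at rate $r$. Lemma B.5, applied to $a_r$ and $a_{r'}$, together with (1), gives
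$$s(r')\ge s(r)-(r'-r)\,\mathcal H(\nu_1*\nu_2)$$
for $r'$ on either side of $r$. Thus $\mathcal H(\nu_1*\nu_2)=-s'(r)$.

*Choice of the maximizer.* Choose $0<\alpha_n<\gamma_n\to0$ so that the points
$$a^n=\big(1-r-\gamma_n,\ (r+\alpha_n)\tau,\ (r+\alpha_n)\tau\big)$$
are regular. Pass to a subsequence along which $\mu(a^n)\to\nu$. By Proposition 5.1 and closedness, $\nu$ is a maximizer at $a_r$.

This choice depends only on $F$, and $F$ depends only on $(\pi,s_1,s_2)$. Indeed, the identification of the limits of $T_{j,N}$ in Proposition 5.1 uses only $s_j$. If other data have the same $s_1,s_2$, then $F\le f'=F'$, and symmetry gives equality.

*The posterior law.* Take any subsequence of $N$, and refine it so that $m_{N,r}\to m$ and $m_{N,r+\gamma_n}\to m^n$ for every $n$. By Lemmas B.2 and B.3, the posterior at a tied site at $a^n$ converges in law to $\mu_1(a^n)*\mu_2(a^n)$.

The observation at $a^n$ is a garbling of the observation at $a_{r+\gamma_n}$, whose tied sites are the unlabeled nodes. The conditioning on counts changes joint laws by $o(1)$ in total variation, so it does not affect these limits. Therefore
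$$\mu_1(a^n)*\mu_2(a^n)\preceq m^n,\qquad m\preceq m^n.$$

Convexity gives $\mathcal H(m)=-s'(r)$ and $\mathcal H(m^n)\to-s'(r)$. Any limit point of $m^n$ thus dominates both $m$ and $\nu_1*\nu_2$, and has the same entropy as each. By Lemma A.1(b), it equals both. This proves part 1.

*Replacing a source.* The first input of $\mu(a^n)$ at $a^n$ has the form $r\tau+(1-r)\lambda^{(n)}$, where $\lambda^{(n)}\to\nu_2$. By Proposition 5.1, its image under $T_{1,N}$ converges to $\mu_1(a^n)$. Letting $n$ grow slowly with $N$ gives qualities $\lambda_N\to\nu_2$ with $T_{1,N}(\lambda_N^r)\to\nu_1$.

Given $X$, $Y_L$ and independent pseudo-labels of quality $\lambda_N$, the posterior at an unlabeled node has law
$$T_{1,N}(\lambda_N^r)*\lambda_N\to\nu_1*\nu_2.$$
The argument for the other source is identical. ∎
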